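\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Def}{Def}

\title{The Computational Price of PAC-Optimal Meta-Learning:\\ From Closed Form to Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Meta-learning uses related tasks to find a prior under which new tasks can be learned from few examples. The PAC-optimal hyper-posterior (PACOH) solves this problem in closed form, but it has to be approximated in practice, and its guarantees do not carry over to the approximations. We show that this gap cannot be closed in general, even for linear regression with Gaussian inputs, Gaussian noise and an exactly shared low-dimensional subspace. Assuming that learning parity with noise is subexponentially hard, we construct environments in which per-task learning succeeds with $\tilde O(r)$ examples, the exact PACOH succeeds with $\mathrm{polylog}(r)$ examples, and no polynomial-time meta-learner of any kind achieves non-trivial error with $r$ examples. We then determine how much computation a given saving costs. If some Gaussian prior is within KL-divergence $K$ of a good posterior for every task, a new hierarchy of convex programs learns from about $e^{8K/\ell}$ examples per task, in time polynomial of degree $O(\ell)$. Conversely, under the strongest form of the assumption, polynomial-time algorithms need $\exp(K^{1-o(1)})$ examples. Thus the KL-divergence enters the statistical cost of meta-learning linearly, and the cost of efficient meta-learning almost exponentially.

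\medskip\noindent\textbf{Keywords:} Meta-Learning, PAC-Bayes, Marginal Likelihood, Computational Lower Bounds, Learning Theory
\end{abstract}

\section{Introduction}

A learner with a good prior needs little data. \emph{Meta-learning} tries to obtain such a prior from the datasets of related tasks, so that the cost of discovering their common structure is paid only once \citep{baxter}. PAC-Bayesian theory explains when this works. It suffices that some prior is close, in KL-divergence, to a good posterior for each task. The tasks need not be generated from that prior, and their input distributions may differ \citep{pentina,amit}.

\citet{pacoh} brought this theory close to practice. They derived the distribution over priors that minimizes their bound, the \emph{PAC-optimal hyper-posterior} (PACOH), and quantified how much its bound improves on that of per-task learning. Since the PACOH is expressed through marginal likelihoods, it involves no bi-level optimization and invites standard approximate inference. They also point out the limitation: the guarantee belongs to the exact PACOH, whereas the scalable algorithms only approximate it. This leaves a basic question open. \emph{Can any efficient algorithm deliver the improvement that the theory promises?}

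We answer it in the negative, in the simplest model in which it can be asked. Each task is a linear regression problem with Gaussian inputs and Gaussian noise. The priors are Gaussian, so posteriors and marginal likelihoods are computed by linear algebra. First, we prove that the exact PACOH exploits a shared subspace however the input covariances vary across tasks (Theorem~\ref{thm:pacoh}). Our main result then shows that this benefit can be \emph{computationally out of reach} (Theorem~\ref{thm:hard}). In the environments we construct, the PACOH reduces the number of examples per task from about $r$ to $\mathrm{polylog}(r)$. Every polynomial-time meta-learner still needs more than $r$. The lower bound assumes nothing about the form of the learner. It covers variational, gradient-based and in-context methods alike, with any polynomial number of training tasks.

We complement it with \emph{algorithms that trade time for data}. They replace the log-determinant in the marginal likelihood by a hierarchy of convex constraints. Level $\ell$ runs in polynomial time of degree $O(\ell)$ and needs about $e^{8K/\ell}$ examples per task, where $K$ bounds the per-task KL-divergence (Theorem~\ref{thm:alg}). Together, the results show that the sample complexity of polynomial-time meta-learning is $\exp(K^{1-o(1)})$, and that a sample complexity polynomial in $K$ takes a running-time exponent of $K^{\Theta(1)}$ (Corollary~\ref{cor:trade}).

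\section{Related work}

In this section, we place our results among statistical and algorithmic guarantees for meta-learning, and credit the techniques on which the proofs build.

\subsection{Meta-Learning}
Statistical guarantees are available in great generality. \citet{pentina}, \citet{amit} and \citet{pacoh} give PAC-Bayesian bounds, and \citet{riou} obtain fast rates in the number of tasks. \citet{aliak} and \citet{alon} study how many tasks and examples are needed without distributional assumptions. These results do not bound the running time.

Efficient algorithms are known under further conditions. Moment methods learn shared linear structure when the inputs are isotropic \citep{kong,trip}. Convex formulations learn a feature covariance under a trace constraint \citep{argyriou,denevi}, and their guarantees depend polynomially on norms. Our lower bound shows that efficient algorithms need some condition of this kind, whereas the exact PACOH does not. To our knowledge, it is the first super-polynomial computational gap in sample complexity for meta-learning linear regression that holds against arbitrary predictors.

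\subsection{Computational Learning Theory}
Hardness is known for low-rank matrix completion \citep{hardt} and sparse regression \citep{zwj} when the output must itself be of low rank or sparse. Such results leave room for meta-learners that use a different representation. Lower bounds against arbitrary predictors are known for halfspaces with label noise \citep{daniely,dkmr}. There, a single task is already hard. In our environments, every single task is a correctly specified least-squares problem.

We use three ideas from this literature. A parity agrees with a low-degree polynomial on most inputs \citep{daniely,alman}. Rare errors can be absorbed into a low-rank correction, an idea used over finite fields by \citet{jls}. Noisy bits can be converted into Gaussian observations \citep{mawu,brennan}. The new step is to let each \emph{task} correct its own errors within one shared subspace, and then to turn the result into an exact Gaussian regression model. Our algorithm draws on clearing the denominators of a rational approximation \citep{kos} and on the ratios of symmetric polynomials that occur in volume sampling \citep{deshpande}.

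\subsection{Relation to \citet{pacoh}}
We adopt their transfer error and their hyper-posterior, with the temperatures they use for Gaussian processes. Our question arises from their comparison with per-task learning (their Section~5) and their discussion of approximate inference (their Section~9). None of our proofs relies on their generalization bound.

\section{Background: Gaussian Priors and Noisy Parities}

In this section, we fix the learning problem, recall the PACOH, and state the computational assumption.

\subsection{Preliminaries and Notation}
A \emph{task} is a pair $\tau=(C,w)$ of a covariance matrix and a weight vector in dimension $d\ge2$. Its examples are independent, with
\[
x\sim\cN(0,C),\qquad y=w^\top x+\sigma\xi,\qquad \xi\sim\cN(0,1).
\]
The noise level $\sigma\ge1$ is known. We write $\|v\|_C^2=v^\top Cv$ and assume throughout that
\begin{equation}\label{eq:norm}
\tr C\le1,\qquad \|w\|_C\le1,\qquad \|w\|\le d .
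\end{equation}
An \emph{environment} $\cT$ is any distribution over such tasks. A dataset $S=(X,y)$ consists of $m$ examples, with the inputs as rows of $X$. The true density of $y$ given $X$ is $p_\tau(y|X)$.

A \emph{meta-learner} receives datasets $S_1,\dots,S_n$ from $n$ independent tasks, and a dataset $S$ and a test input $x$ from a further task $(C,w)\sim\cT$. It outputs a prediction $\hat y$, possibly at random. Its \emph{excess transfer error} is
\[
\cE=\E\,(\hat y-w^\top x)^2 ,
\]
where the expectation is over all tasks, data and internal randomness. Predicting zero gives $\cE\le1$. The letter $c$ denotes absolute constants. For matrices, $\|\cdot\|$ is the operator norm and $^+$ the pseudo-inverse.

\subsection{The PAC-Optimal Hyper-Posterior}
For a prior $P$ on $\R^d$, let $Z(S,P)=\E_{v\sim P}\,\cN(y\,|\,Xv,\sigma^2I)$ be the marginal likelihood and $Q(S,P)$ the Bayesian posterior. We use the priors $P_\Phi=\cN(0,\Phi\Phi^\top)$ with $\Phi\in\R^{d\times k}$, that is, Gaussian processes with $k$ learned linear features. Under the hyper-prior $\cP$, the entries of $\Phi$ are i.i.d.\ $\cN(0,d^2)$. The PACOH is
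\begin{equation}\label{eq:pacoh}
\cQ^*(d\Phi)\ \propto\ \cP(d\Phi)\prod_{i=1}^n Z(S_i,P_\Phi)^{1/(m+1)} .
\end{equation}
It predicts $\hat y=v^\top x$ with $\Phi\sim\cQ^*$ and $v\sim Q(S,P_\Phi)$. For this predictor, $\cE/(2\sigma^2)$ is the expected transfer error under the negative log-likelihood, minus its smallest possible value.

\subsection{Learning Parity with Noise}
For $s,b\in\{0,1\}^N$, let $\chi_s(b)=(-1)^{s^\top b}$. A \emph{noisy parity sample} is a pair $(b,z)$ in which $b$ is uniform, and $z=\chi_s(b)$ with probability $3/4$ and $z=-\chi_s(b)$ otherwise. In a \emph{random sample}, $z$ is a uniform sign independent of $b$.

\begin{assumption}[LPN with exponent $\alpha$]\label{ass}
For all large $N$, no randomized circuit of size $2^{N^\alpha}$ distinguishes, with advantage $1/4$, independent noisy parity samples with a common uniform secret $s$ from independent random samples.
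\end{assumption}

The best known attacks take time $2^{\Theta(N/\log N)}$ \citep{bkw}, which is consistent with every $\alpha<1$. Hardness beyond exponent $1/2$, which is all our main theorem needs, has been used to build public-key encryption \citep{yuzhang}. In lower bounds, a meta-learner is a randomized circuit that reads binary expansions of its input. In upper bounds, we count arithmetic operations and symmetric eigendecompositions.

\section{Guarantees for the Exact PACOH}

We first establish what the PACOH achieves when computation is free. All proofs are given in Appendix~\ref{app}. The quality of a feature matrix is measured by
\[
a(\Phi,\tau)=\min_u\Big\{\|\Phi u-w\|_C^2+\frac{\sigma^2}{m}\|u\|^2\Big\},\qquad A(\Phi)=\E_{\tau\sim\cT}\,a(\Phi,\tau).
\]
Taking $u=0$ shows that $a(\Phi,\tau)\le1$.

\begin{theorem}[Oracle inequality for the PACOH]\label{thm:pacoh}
If $m\ge16(k+1)$, then in every environment the hyper-posterior \eqref{eq:pacoh} satisfies
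\[
\cE\ \le\ c\inf_{\|\Phi\|\le d}A(\Phi)+c\,\sigma^2k\log(md)\Big(\frac1m+\frac dn\Big).
\]
\end{theorem}

Suppose that all weight vectors lie in a $k$-dimensional subspace with orthonormal basis $U$. Then $A(dU)\le\sigma^2/m$. Hence $m=\tilde O(\sigma^2k)$ examples from each of $n=\tilde O(\sigma^2kd)$ tasks suffice. No relation between the covariances of different tasks is required.

\section{Efficient Meta-Learning vs.\ Per-Task Learning}

In this section, we show that efficient algorithms can be denied almost all of this improvement.

\begin{theorem}[Computational barrier to transfer]\label{thm:hard}
Let Assumption~\ref{ass} hold for some $\alpha\in(\frac12,1)$, and fix $\gamma\in[\frac{1+\alpha}3,\alpha)$. There are parameters
\[
\log d=\Theta(N^\gamma\log N),\quad \log r=\Theta(N^{2\gamma-1}),\quad k=\Theta(N^{1+\alpha-2\gamma}),\quad \sigma^2=\Theta(N^\alpha)
\]
and environments $\cT_s$, $s\in\{0,1\}^N$, with the following properties for all large $N$.
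\begin{enumerate}
\item[(a)] Every task has $\|w\|_C=1$. All weight vectors of $\cT_s$ lie in one $k$-dimensional subspace. With probability at least $1-1/r$, the weight vector equals a fixed vector $w_s$.
\item[(b)] The exact PACOH with $n=d^2$ has $\cE\le c\,\sigma^2k\log(d)/m$ for $16(k+1)\le m\le r$.
\item[(c)] Per-task learning with the prior $\cN(0,d^2I)$ has $\cE\le c\,\sigma^2r/m$ for $m\ge16(r+1)$.
\item[(d)] Every meta-learner of size $2^{o(N^\alpha)}$ that uses $m\le r$ examples per task has
\[
\cE\ \ge\ 1-2/\sigma^2\ =\ 1-o(1)
\]
for at least half of all $s$. This includes all meta-learners that run in time polynomial in $d$.
\end{enumerate}
\end{theorem}

The quantities $k$, $\sigma^2$ and $\log d$ are all polylogarithmic in $r$. So the PACOH needs $\mathrm{polylog}(r)$ examples, while efficient meta-learning saves at most a polylogarithmic factor over ignoring the other tasks. If the assumption holds for all $\alpha<1$, then for every $\nu>0$ we can arrange $k\le(\log d)^\nu$ and $r\ge2^{(\log d)^{1-\nu}}$.

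\paragraph{Idea of the construction.} The parity $\chi_s(b)$ is a function of the integer $s^\top b$, which usually lies in a short window. On that window it agrees with a low-degree polynomial, which is a linear function of monomial features $\psi(b)$. A task is built from $r$ random strings $b_1,\dots,b_r$. A few of them may fall outside the window, and the task corrects these by slightly raising the degree. The correction depends on the task, but it always lies in the same small space. Inputs are Gaussian combinations of $\psi(b_1),\dots,\psi(b_r)$, and labels are the same combinations of the parities, plus noise. To an efficient observer the parities look like $r$ fresh random signs, about which other tasks say nothing.

\paragraph{Consequence for empirical Bayes.} Maximizing the marginal likelihood across tasks is also the usual way to fit a linear mixed model. Define the \emph{evidence deficit} of a prior as
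\[
\Def(P)=\E\log\big(p_\tau(y|X)/Z(S,P)\big)\ \ge\ 0 .
\]

\begin{corollary}[Hardness of marginal likelihood maximization]\label{cor:ev}
In Theorem~\ref{thm:hard}, let $m=r$. The point mass at zero has deficit $r/(2\sigma^2)$, and some Gaussian prior has deficit at most $2k\log d$. Every polynomial-time algorithm that maps $S_1,\dots,S_n$ to a Gaussian prior $\hat P$, of any mean and rank, has $\E\Def(\hat P)>r/(8\sigma^2)$ for at least half of all $s$.
\end{corollary}

It is instructive to compare this with hierarchical Bayesian models, in which $w$ is independent of $C$. There, $\E[yy^\top|X]=\sigma^2I+X\,\E[ww^\top]X^\top$, so an optimal centered Gaussian prior solves a linear least-squares problem. By part (a), our environments are within total variation $1/r$ of such a model. The exact PACOH tolerates this small misspecification, and efficient algorithms cannot.

\section{Meta-Learning Algorithms with a Time--Sample Trade-off}

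Having seen that the PACOH's guarantee is expensive, we now ask what a given amount of computation can buy. We measure difficulty by the per-task KL term of PAC-Bayesian bounds.

\begin{definition}[Simple environment]
Let $K\ge1$ and $\epsilon\in(0,1]$. An environment is $(K,\epsilon)$-\emph{simple} if there is a prior $P=\cN(0,\Sigma)$ with $\|\Sigma\|\le d^2$ such that every task has a distribution $Q$ with
\[
\KL(Q\|P)\le K\qquad\text{and}\qquad\E_{v\sim Q}\|v-w\|_C^2\le\epsilon .
\]
\end{definition}

There is no restriction on the rank of $\Sigma$, and $\Sigma$ is unknown to the learner.

\subsection{Relaxing the log-determinant}
The negative log marginal likelihood is non-convex because of the term $\log\det(I+G)$, where $G$ is the Gram matrix. Replacing it by $\tr G$ restores convexity, but the trace can be exponentially larger. The loss comes from a few large eigenvalues. A rational function of low degree can flatten them.

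\begin{lemma}[Flattening]\label{lem:flat}
Let $G\succeq0$ and $\ell\ge1$. Let $e_i$ be the $i$-th elementary symmetric polynomial of the eigenvalues of $G$, and $E_j=e_0+\dots+e_j$. Then
\[
G^\flat=\frac1{E_{\ell-1}}\sum_{j=0}^{\ell-1}(-1)^jE_{\ell-1-j}\,G^{j+1}
\]
satisfies $G^\flat\succeq G(I+G)^{-1}$ and $\tr G^\flat\le\ell\,\det(I+G)^{1/\ell}$.
\end{lemma}

We therefore learn a rational map from inputs to Gram matrices in place of a prior. After clearing the denominator, the requirements on this map are linear matrix inequalities.

\subsection{Meta-learning a rational Gram map}
\paragraph{Setup.} Let $\theta$ collect the coefficients of a scalar polynomial $q(X)$ and a symmetric $m\times m$ matrix polynomial $F(X)$, both of degree at most $2\ell$ in the entries of $X$. Put $T=m\epsilon^2/\sigma^2$ and $Y=m(\sigma^2+20\epsilon)$, and define
\[
M(\theta,S)=\mathrm{diag}\Big(F,\ \ Tq-\tr F,\ \ F+q\,(I-yy^\top/Y)\Big),\qquad
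h(\theta,S)=\max\{0,\,1-\lambda_{\min}(M(\theta,S))\}.
\]
The matrix $M$ is linear in $\theta$, so $h$ is convex in $\theta$.

\paragraph{Algorithm.}
\begin{enumerate}
\item \emph{Meta-training.} Start at $\theta_1=0$ and set $\theta_{i+1}=\theta_i-n^{-1/2}g_i$, where $g_i$ is a subgradient of $h(\cdot,S_i)$ at $\theta_i$. Let $\bar\theta$ be the average of $\theta_1,\dots,\theta_n$.
\item \emph{Meta-testing.} Draw $j$ uniformly from $\{1,\dots,m\}$, and replace row $j$ of the target inputs $X$ by the test input. Evaluate $F$ and $q$ with the coefficients $\bar\theta$. If $F\succ0$, $\tr F<Tq$, and $\Gamma=F/q$ has $\Gamma_{jj}\le1$, predict
\[
\mu_j=\Gamma_{j,<j}\,(I+\Gamma_{<j,<j})^{-1}\,y_{<j}.
\]
Otherwise predict zero.
\end{enumerate}

\begin{theorem}[Trading time for data]\label{thm:alg}
Let $\ell\ge1$ be an integer and $W=2mdK\sigma/\epsilon$. There are absolute constants $c_1,c_2$ such that the following holds. If $n=\lceil W^{c_1\ell}\rceil$ and
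\[
m\ \ge\ c_2\,\sigma^4\epsilon^{-3}\,\ell\,\big(e^{8K/\ell}+\log W\big),
\]
then the algorithm runs in time $W^{O(\ell)}$ and has $\cE\le60\epsilon$ in every $(K,\epsilon)$-simple environment.
\end{theorem}

For $\ell=\lceil K\rceil$, the number of examples is linear in $K$ up to logarithms. For constant $\ell$, the time is polynomial and the number of examples is exponential in $K$. Theorem~\ref{thm:hard} shows that a trade-off of this form is unavoidable.

\begin{corollary}[The price of efficiency]\label{cor:trade}
Let Assumption~\ref{ass} hold for all $\alpha<1$, and fix $\kappa\in(0,\frac14)$ and $\nu>0$. Consider the goal of reaching $\cE\le\frac12$ in all $(K,\frac1{120})$-simple environments with $\sigma^2\le K$ and $\log d\le K$, for all large $K$.
\begin{enumerate}
\item[(a)] In time $\mathrm{poly}(m,d)$, this is possible with $\log m\le\nu K$ and impossible with $\log m\le K^{1-\nu}$.
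\item[(b)] In time $(md)^{O(K^\kappa)}$, this is possible with $\log m=O(K^{1-\kappa})$ and impossible with $\log m\le K^{1-3\kappa-\nu}$.
\end{enumerate}
\end{corollary}

\section{Summary and Critical Discussion}

We have shown that a closed-form hyper-posterior and a closed-form marginal likelihood do not make PAC-Bayesian meta-learning tractable. No improvement in approximate inference can give a polynomial-time method the guarantee of the exact PACOH. Guarantees for scalable meta-learners must use more than closeness in KL-divergence, for instance similarity of the input distributions.

The results have limits. The lower bounds are conditional on Assumption~\ref{ass}, and they exclude running times only up to a quasi-polynomial in $d$. The hard environments are artificial, so they do not contradict the empirical success of existing methods. Their dimension is quasi-polynomial in $r$, and their noise variance grows polylogarithmically. The exponents $1-\kappa$ and $1-3\kappa$ in Corollary~\ref{cor:trade} do not match.

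Our algorithm serves to locate the boundary and is not meant to be practical. It also requires the KL bound for every task, and this cannot be relaxed to most tasks. Under the prior $\cN(0,w_sw_s^\top)$, all but a fraction $1/r$ of the hard tasks satisfy the bound with $K=O(1+\log(1/\epsilon))$. It remains open whether efficient learners can be forced to use $d^{\Omega(1)}$ examples when the shared subspace has polylogarithmic dimension.

\appendix
\section{Proofs and Derivations}\label{app}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] \emph{Change of measure.} $\E_Qg\le\KL(Q\|P)+\log\E_Pe^g$, with equality for $dQ\propto e^gdP$.
\item[(F2)] \emph{Gaussian matrices.} Let $B$ be an $m\times j$ standard Gaussian matrix. The event $s_{\max}(B)>\sqrt m+\sqrt j+u$ has probability at most $e^{-u^2/2}$. For $j\le m$, so does the event $s_{\min}(B)<\sqrt m-\sqrt j-u$ \citep[Theorem~II.13]{ds}. For $m\ge j+4$ and $u\ge1$, we have $\E\tr(B^\top B)^{-1}=j/(m-j-1)$ and $\Pr\big(1/s_{\min}(B)\ge eu\sqrt m/(m-j+1)\big)\le u^{-(m-j+1)}$ \citep[Section~10.1]{hmt}.
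\item[(F3)] \emph{Ridge identity.} $y^\top(I+BB^\top)^{-1}y=\min_u\{\|y-Bu\|^2+\|u\|^2\}$. Equivalently, for $\Gamma\succeq0$, $y^\top(I+\Gamma)^{-1}y$ is the minimum of $\|y-z\|^2+z^\top\Gamma^+z$ over $z$ in the range of $\Gamma$.
\item[(F4)] \emph{Chernoff bound.} For $u\in(0,1]$, a convex combination of $\chi^2_m/m$ variables exceeds $1+u$ with probability at most $e^{-mu^2/8}$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:pacoh}}

\paragraph{Step 1 (Error of the base learner).} We show that for any matrix $\Phi$ with $\mathrm{rank}(C^{1/2}\Phi)\le k$, and $m\ge16(k+1)$,
\begin{equation}\label{eq:base}
\E_S\,\E_{v\sim Q(S,P_\Phi)}\|v-w\|_C^2\le c\,\big(a(\Phi,\tau)+\sigma^2k/m\big).
\end{equation}
Write $X=X_0C^{1/2}$ with $X_0$ standard Gaussian. Let $V$ be the range of $C^{1/2}\Phi$, and split $C^{1/2}w=w_V+w_\perp$ along $V$ and $V^\perp$. The claim is immediate if $V=\{0\}$. Otherwise, let $B$ be the restriction of $X_0$ to $V$, let $H=B^\top B$, and let $\Lambda$ be $\sigma^2$ times the inverse of $C^{1/2}\Phi\Phi^\top C^{1/2}$ on $V$.

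We have $y=Bw_V+\omega$, where $\omega\sim\cN(0,(\sigma^2+\|w_\perp\|^2)I)$ is independent of $B$. The posterior of $C^{1/2}v$ has mean $(H+\Lambda)^{-1}B^\top y$ and covariance $\sigma^2(H+\Lambda)^{-1}$. Since $\|w_\perp\|\le1\le\sigma$, the left side of \eqref{eq:base} is at most
\[
\|w_\perp\|^2+\E\|b\|^2+3\sigma^2\,\E\tr H^{-1},\qquad b=(H+\Lambda)^{-1}\Lambda w_V .
\]
The vector $b$ minimizes $b^\top Hb+(w_V-b)^\top\Lambda(w_V-b)$. With $mI$ in place of $H$, this minimum equals $m(a(\Phi,\tau)-\|w_\perp\|^2)$. Therefore
\[
\|b\|^2\le\frac{\max\{\lambda_{\max}(H),m\}}{\lambda_{\min}(H)}\,\big(a(\Phi,\tau)-\|w_\perp\|^2\big).
\]
By (F2), $\E\lambda_{\max}(H)^2\le cm^2$, $\E\lambda_{\min}(H)^{-2}\le c/m^2$ and $\E\tr H^{-1}\le2k/m$. The Cauchy--Schwarz inequality now gives \eqref{eq:base}.

\paragraph{Step 2 (Marginal likelihood versus approximation error).} Let $\Phi\in\R^{d\times k}$, $f=Xw$, $J=I+X\Phi\Phi^\top X^\top/\sigma^2$ and $\zeta=1/(m+1)$. Abbreviate $Z=Z(S,P_\Phi)$ and $p=p_\tau(y|X)$. Then
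\[
2\log(p/Z)=y^\top J^{-1}y/\sigma^2+\log\det J-\|\xi\|^2 .
\]
By (F3) and the concavity of $\log\det$,
\begin{equation}\label{eq:up}
\E_S\log(p/Z)\le\frac{m\,a(\Phi,\tau)}{2\sigma^2}+\frac12\log\det\Big(I+\frac m{\sigma^2}\Phi^\top C\Phi\Big).
\end{equation}
In the other direction, put $J_\zeta=\zeta I+(1-\zeta)J$. A Gaussian integral gives
\[
\E\big[(Z/p)^\zeta\,\big|\,X\big]=\Big(\frac{\det J^{1-\zeta}}{\det J_\zeta}\Big)^{1/2}\exp\Big(-\frac{\zeta(1-\zeta)}{2\sigma^2}f^\top J_\zeta^{-1}f\Big)\le\exp\Big(-\frac{f^\top J^{-1}f}{4m\sigma^2}\Big),
\]
where we used $J^{1-\zeta}\preceq J_\zeta\preceq J$ and $m\zeta(1-\zeta)\ge\frac12$.

By (F2), with probability at least $1-e^{-m/32}\ge\frac12$, the restriction of $X_0$ to the span of $V$ and $C^{1/2}w$ has smallest singular value at least $\sqrt m/2$. On this event, (F3) gives $f^\top J^{-1}f\ge m\,a(\Phi,\tau)/4$. Using $1-e^{-u}\ge u/2$ on $[0,1]$ and averaging over $\tau$, we obtain
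\begin{equation}\label{eq:low}
\E_{\tau,S}(Z/p)^\zeta\le1-\frac{A(\Phi)}{64\sigma^2}\le\exp\Big(-\frac{A(\Phi)}{64\sigma^2}\Big).
\end{equation}

\paragraph{Step 3 (Change of measure on the meta-level).} We follow the argument of \citet{zhang}. Let $R(\Phi)=\zeta\sum_i\log\big(p_{\tau_i}(y_i|X_i)/Z(S_i,P_\Phi)\big)$. By \eqref{eq:low} and independence, $\E\,\E_\cP\exp\big(nA/(64\sigma^2)-R\big)\le1$. Hence (F1) and Jensen's inequality give
\[
\frac n{64\sigma^2}\,\E\,\E_{\cQ^*}A\ \le\ \E\big[\E_{\cQ^*}R+\KL(\cQ^*\|\cP)\big]\ \le\ \E_\cQ\,\E R+\KL(\cQ\|\cP)
\]
for every fixed $\cQ$. The second inequality holds because $\cQ^*$ minimizes the bracket.

Fix $\Phi_0$ with $\|\Phi_0\|\le d$, and let $\cQ$ add independent $\cN(0,1/m)$ noise to its entries. By \eqref{eq:norm} and $\sigma\ge1$,
\[
\E_\cQ A\le2A(\Phi_0),\qquad \E_\cQ\,\Phi^\top C\Phi\preceq(d^2+1/m)I,\qquad \KL(\cQ\|\cP)\le dk\log(d\sqrt m)+k/2 .
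\]
Together with \eqref{eq:up}, this yields
\[
\E\,\E_{\cQ^*}A\le64A(\Phi_0)+\frac{32\sigma^2k\log(2+md^2)}m+\frac{64\sigma^2\big(dk\log(d\sqrt m)+k/2\big)}n .
\]
Averaging \eqref{eq:base} over $\tau$ and $\Phi\sim\cQ^*$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:hard}}
Set
\begin{gather*}
t=\lceil N^\gamma\rceil,\qquad k=\lceil N^{1+\alpha-2\gamma}\rceil,\qquad D=2t+k,\qquad d=(3N)^{2D},\\
r=\big\lfloor\tfrac12\exp(N^{2\gamma-1})\big\rfloor,\qquad \rho^2=32N^\alpha,\qquad \sigma=4\rho .
\end{gather*}
The range of $\gamma$ ensures that $\gamma>\frac12$ and $k\le t$. So the parameters have the stated orders, and $r\le d=2^{o(N^\alpha)}$.

\paragraph{Step 1 (The environments).} Let $\psi(b)\in\R^d$ list the $d_0\le(N+1)^D$ multilinear monomials of degree at most $D$ in $b$, divided by $\sqrt{d_0}$ and padded with zeros. Then $\|\psi(b)\|\le1$.

Fix $s$ with Hamming weight $|s|$, and put $L(b)=s^\top b-\lfloor|s|/2\rfloor$. For a univariate polynomial $p$ of degree at most $D$, expand $p(L(b))$ using $b_j^2=b_j$. This defines a vector $w[p]$, linear in $p$, with $w[p]^\top\psi(b)=p(L(b))$ for all $b$.

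Call $b$ an \emph{outlier} if $|L(b)|>t$. By Hoeffding's inequality, a uniform $b$ is an outlier with probability $\delta\le2e^{-2t^2/N}$. Hence $r\delta\le\exp(-N^{2\gamma-1})\le1/r$. Among $r$ independent uniform strings, the probability of at least $k$ outliers is at most
\begin{equation}\label{eq:out}
(r\delta)^k\le e^{-N^\alpha}.
\end{equation}

To draw a task from $\cT_s$, draw uniform $b_1,\dots,b_r$ conditioned on having fewer than $k$ outliers. Let $p$ be the Lagrange interpolant of $v\mapsto(-1)^{v+\lfloor|s|/2\rfloor}$ on the set
\[
\{-t,\dots,t\}\cup\{L(b_1),\dots,L(b_r)\},
\]
which has at most $D$ elements. Let $\Psi$ be the matrix with rows $\psi(b_i)^\top$, and set
\[
C=\Psi^\top\Psi/r,\qquad w=w[p].
\]
Then $\Psi w=\chi$, where $\chi=(\chi_s(b_i))_{i\le r}$. In particular, $\|w\|_C=1$ and $\tr C\le1$.

It remains to check $\|w\|\le d$. The nodes are distinct integers in $[-N,N]$. So each factor $(L(b)-v')/(v-v')$ in Lagrange's formula has coefficients of $\ell_1$-norm at most $3N$. This norm is submultiplicative, and therefore $\|w\|\le\sqrt{d_0}\,D(3N)^D\le d$.

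\paragraph{Step 2 (Parts (a) to (c)).} Let $p_0$ be the interpolant on $\{-t,\dots,t\}$ alone, and $\Omega(v)=\prod_{|j|\le t}(v-j)$. For every task, $p-p_0$ is divisible by $\Omega$ and has degree at most $2t+k-1$. Thus $w$ lies in the span of the $k$ vectors
\[
w[p_0],\quad w[\Omega],\quad w[v\,\Omega],\quad\dots,\quad w[v^{k-2}\Omega].
\]
If there is no outlier, then $w=w_s:=w[p_0]$. This event has probability at least $1-1/r$ before conditioning, and conditioning only increases it. This proves (a). Part (b) follows from Theorem~\ref{thm:pacoh}. Part (c) follows from \eqref{eq:base} with $\Phi=dI$, since $\mathrm{rank}\,C\le r$ and $a(dI,\tau)\le\sigma^2/m$.

\paragraph{Step 3 (From noisy bits to Gaussian noise).} Let $g_\pm$ be the density of $\cN(\pm1,\rho^2)$ conditioned on $[-\rho^2/2,\rho^2/2]$. The conditioning changes each law by at most $2e^{-\rho^2/32}=2e^{-N^\alpha}$ in total variation. On the interval, $g_+/g_-\in[1/e,e]$. Hence
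\[
f_\pm=(3g_\pm-g_\mp)/2
\]
are probability densities. They satisfy $\frac34f_\pm+\frac14f_\mp=g_\pm$, and they can be sampled by rejection from $g_\pm$ with acceptance probability $2/3$.

Given a sample $(b,z)$, draw $\tilde z\sim f_z$. For a noisy parity sample, $\tilde z$ has density $g_{\chi_s(b)}$ given $b$. For a random sample, $\tilde z$ has density $(g_++g_-)/2$. The latter is the same as drawing from $g_\chi$ for a fresh uniform sign $\chi$.

\paragraph{Step 4 (Simulating a task).} Take $r$ samples, and form the matrix $\Psi$ and the vector $\tilde z\in\R^r$. To produce $m'\le r+1$ examples, draw $G\in\R^{m'\times r}$ with i.i.d.\ $\cN(0,1/r)$ entries. By (F2), $\|G\|\le3$ except with probability $e^{-r/8}$, in which case we abort. Draw $\xi'\sim\cN(0,I)$ and output
\[
X=G\Psi,\qquad y=G\tilde z+(\sigma^2I-\rho^2GG^\top)^{1/2}\xi' .
\]
This procedure does not use $s$. If $\tilde z$ were exactly $\cN(\chi,\rho^2I)$, then $y$ would be exactly $\cN(G\chi,\sigma^2I)$ given $G$ and $\chi$. By Step~3 and \eqref{eq:out}, the output is therefore within total variation
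\begin{equation}\label{eq:tv}
(2r+1)e^{-N^\alpha}+e^{-r/8}
\end{equation}
of the following ideal laws.
\begin{itemize}
\item \emph{Parity case.} It consists of $m'$ examples from a task drawn from $\cT_s$. Indeed, the rows of $X$ are i.i.d.\ $\cN(0,C)$, and $G\chi=Xw$.
\item \emph{Random case.} It is $X=G\Psi$ and $y=G\chi+\sigma\xi$, where $\chi$ is uniform on $\{\pm1\}^r$ and independent of everything else.
\end{itemize}

\paragraph{Step 5 (A test statistic).} Fix a meta-learner as in (d). Simulate $n$ training tasks with $m$ examples each, and a target task with $m+1$ examples. Let $(x_*,y_*)$ be the last target example, $g^\top$ its row of $G$, and $f=g^\top\chi$. Run the meta-learner with test input $x_*$, clip its prediction to $[-N,N]$, and call the result $\bar y$. Define
\[
\Xi=2\bar y\,y_*-\bar y^2 .
\]
Under both ideal laws, $f\sim\cN(0,1)$, $\E\,\Xi=1-\E(\bar y-f)^2$ and $\E\,\Xi^2=O(N^4)$.

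In the parity case, clipping can increase the squared error only when $|f|>N$, and then the error is at most $4f^2$. Since $\E f^4=3$,
\begin{equation}\label{eq:planted}
\E\,\Xi\ge1-\cE-12/N^2 .
\end{equation}

In the random case, let $G$ and $y$ now denote the first $m$ target rows and labels, and put $\hat\chi=\E[\chi\,|\,G,y]$. Given these, the training tasks, $\Psi$ and $g$, the conditional mean of $f$ is $g^\top\hat\chi$. Completing the square gives $\E\,\Xi\le\E(g^\top\hat\chi)^2=\E\|\hat\chi\|^2/r$. By Pinsker's inequality and the independence of the $\chi_i$, the mutual information satisfies
\[
\tfrac12\E\|\hat\chi\|^2\le\sum_iI(\chi_i;G,y)\le I(\chi;y\,|\,G)\le\frac{\E\|G\chi\|^2}{2\sigma^2}=\frac m{2\sigma^2}.
\]
As $m\le r$, we conclude that
\begin{equation}\label{eq:null}
\E\,\Xi\le1/\sigma^2 .
\end{equation}

\paragraph{Step 6 (The distinguisher).} Average $\Xi$ over $N^7$ runs with fresh samples, and answer ``parity'' if the average exceeds $3/(2\sigma^2)$. Under the ideal laws, and given $s$, the average has standard deviation $O(N^{-3/2})=o(1/\sigma^2)$. Altogether $N^7(n+1)=2^{o(N^\alpha)}$ tasks are simulated, so the errors \eqref{eq:tv} sum to $o(1)$.

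By \eqref{eq:null} and Chebyshev's inequality, the answer on random samples is ``parity'' with probability $o(1)$. By \eqref{eq:planted}, it is ``parity'' with probability $1-o(1)$ for every $s$ with $\cE<1-2/\sigma^2$. If more than half of all $s$ had this property, the advantage would be at least $\frac12-o(1)$.

Finally, we account for precision. Suppose the meta-learner reads $\pi$ binary places of each number. Under the ideal laws and given the strings $b_i$, each number is either zero or Gaussian with variance at least $1/(rd)$. So computing with $O(\pi+N)$ bits, and stopping each rejection sampler after $O(N)$ trials, reproduces all digits read except with probability $o(1)$. The distinguisher thus has size polynomial in $d$ and in the size of the meta-learner, which is $2^{o(N^\alpha)}$. This contradicts Assumption~\ref{ass} and proves (d). \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:ev}}
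The deficit of the point mass is $m\|w\|_C^2/(2\sigma^2)$. The second claim follows from \eqref{eq:up} with $\Phi=dU$, where $U$ is an orthonormal basis of the shared subspace.

For the third claim, let $\cN(\mu_j,\sigma^2+v_j)$ be the predictive law of $y_j$ under $\hat P$, given $x_j$ and the earlier examples. Let $f_j=w^\top x_j$. By the chain rule, for uniform $j$,
\[
\eta:=\frac{\E\Def(\hat P)}m=\frac12\,\E\Big[\log\Big(1+\frac{v_j}{\sigma^2}\Big)-\frac{v_j}{\sigma^2+v_j}+\frac{(f_j-\mu_j)^2}{\sigma^2+v_j}\Big].
\]
The first two terms in the bracket have a non-negative sum, which exceeds $\log2-\frac12>\frac2{11}$ when $v_j>\sigma^2$. Hence $\Pr(v_j>\sigma^2)\le11\eta$.

Consider the efficient meta-learner that treats the test input as $x_j$, predicts $\mu_j$ if $v_j\le\sigma^2$, and predicts zero otherwise. By the Cauchy--Schwarz inequality it has $\cE\le4\sigma^2\eta+\sqrt{33\eta}$. If $\eta\le1/(8\sigma^2)$, this is at most $\frac12+o(1)$. Theorem~\ref{thm:hard}(d) excludes that for at least half of all $s$. \hfill$\Box$

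\subsection{Proof of Lemma~\ref{lem:flat}}
Let $\lambda_a$ be an eigenvalue of $G$, and let the superscript $(a)$ mean that it is omitted from the list. Then $E_j=E_j^{(a)}+\lambda_aE_{j-1}^{(a)}$, with $E_{-1}^{(a)}=0$. Iterating this identity gives $E_{\ell-1}^{(a)}=\sum_{j=0}^{\ell-1}(-\lambda_a)^jE_{\ell-1-j}$. So the corresponding eigenvalue of $G^\flat$ is $\lambda_aE_{\ell-1}^{(a)}/E_{\ell-1}$. It is at least $\lambda_a/(1+\lambda_a)$, because $E_{\ell-1}\le(1+\lambda_a)E_{\ell-1}^{(a)}$.

Next, $\sum_a\lambda_ae_i^{(a)}=(i+1)e_{i+1}$, so $\tr G^\flat\le\ell E_\ell/E_{\ell-1}$. The sequence $(e_i)$ is log-concave by Newton's inequalities and has no internal zeros. Convolution preserves these properties \citep{hoggar}, so the partial sums $(E_j)$ are log-concave. Hence the ratios $E_j/E_{j-1}$ are non-increasing. Since $E_0=1$, it follows that $E_\ell/E_{\ell-1}\le E_\ell^{1/\ell}\le\det(I+G)^{1/\ell}$. \hfill$\Box$

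\subsection{Proof of Theorem~\ref{thm:alg}}

\paragraph{Step 1 (Consequences of simplicity).} Fix a task, and let $\beta=K/\epsilon$ and $H=2\beta\,\Sigma^{1/2}C\Sigma^{1/2}$. By a Gaussian integral and (F1),
\[
\tfrac12\log\det(I+H)+\min_{u\in\mathrm{range}\,\Sigma}\big\{\beta\|u-w\|_C^2+\tfrac12u^\top\Sigma^+u\big\}=-\log\E_{v\sim P}\,e^{-\beta\|v-w\|_C^2}\le2K .
\]
For the minimizer $u$, we therefore have
\[
\log\det(I+H)\le4K,\qquad\|u-w\|_C^2\le2\epsilon,\qquad u^\top\Sigma^+u\le4K .
\]
Put $G=(2\beta/m)X\Sigma X^\top$. We claim that, except with probability $3\exp(-m\epsilon^2/(8\sigma^4))$,
\begin{equation}\label{eq:good}
\|y-Xu\|^2\le m(\sigma^2+5\epsilon),\qquad\|Xu\|^2\le12m,\qquad\log\det(I+G)\le8K .
\end{equation}
The first two bounds follow from (F4), with relative deviations $\epsilon/\sigma^2$ and $1$. For the third, let $\hat H=(2\beta/m)\Sigma^{1/2}X^\top X\Sigma^{1/2}$. By concavity,
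\[
\log\det(I+G)=\log\det(I+\hat H)\le\log\det(I+H)+\tr\big((I+H)^{-1}(\hat H-H)\big).
\]
The variable $\tr((I+H)^{-1}\hat H)$ is a non-negative combination of $\chi^2_m/m$ variables. Its mean is $\tr((I+H)^{-1}H)\le\log\det(I+H)\le4K$. So (F4) applies again, with relative deviation $1$.

\paragraph{Step 2 (A good coefficient vector).} Apply Lemma~\ref{lem:flat} to $G$, and define $\theta^*$ by
\[
q=\frac{4m}T\,E_{\ell-1},\qquad F=q\,\Big(\frac{G^\flat}\epsilon+\frac T{4m}I\Big).
\]
These are polynomials in $X$ of degree at most $2\ell$, and they do not depend on the task. We show that $M(\theta^*,S)\succeq I$ whenever \eqref{eq:good} holds.

Since $E_{\ell-1}\ge1$, we have $F\succeq I$. The lemma and the condition on $m$ give $\tr G^\flat/\epsilon\le\ell e^{8K/\ell}/\epsilon\le T/4$. Hence $Tq-\tr F\ge qT/2\ge1$. For the last block, $z=Xu$ lies in the range of $G$, and $z^\top G^+z\le(m/2\beta)\,u^\top\Sigma^+u\le2m\epsilon$. By the lemma and (F3),
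\[
y^\top(I+G^\flat/\epsilon)^{-1}y\le\|y-z\|^2+\epsilon\big(z^\top G^+z+\|z\|^2\big)\le m(\sigma^2+19\epsilon)\le Y .
\]
Thus $I+G^\flat/\epsilon\succeq yy^\top/Y$, and the last block is at least $qT/(4m)\cdot I\succeq I$.

\paragraph{Step 3 (Meta-training).} Each entry of $G$ is a quadratic form in $X$ whose coefficients have $\ell_1$-norm $W^{O(1)}$. Each $e_i$, and each entry of $G^i$, is a signed sum of at most $m^i$ products of $i$ such entries. As $\ell\le m\le W$, it follows that $\|\theta^*\|\le W^{O(\ell)}$.

The vector of monomials of degree at most $2\ell$ in $X$ has norm at most $(1+\|X\|_F^2)^\ell$. Hence $h(\cdot,S)$ is Lipschitz with constant $\Lambda(S)=c\,(m+\|y\|^2)(1+\|X\|_F^2)^\ell$. Gaussian moment bounds and \eqref{eq:norm} give $(\E\Lambda^2)^{1/2}\le W^{O(\ell)}$. Let $B=W^{O(\ell)}$ bound both this quantity and $\|\theta^*\|$.

The loss $h(\theta^*,S)$ vanishes under \eqref{eq:good} and is always at most $1+B\Lambda(S)$. By the Cauchy--Schwarz inequality, for $c_2$ large enough,
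\[
\E\,h(\theta^*,S)\le\sqrt3\,(1+B^2)\exp\big(-m\epsilon^2/(16\sigma^4)\big)\le\epsilon^2 .
\]
Averaged stochastic subgradient descent with step size $\eta$ has expected loss at most $\E h(\theta^*,S)+\|\theta^*\|^2/(2\eta n)+\eta\,\E\Lambda^2/2$ \citep[Chapter~14]{ssbd}. Also, $h\ge1$ whenever $M$ is not positive definite. So for $c_1$ large enough and a fresh dataset $S$,
\begin{equation}\label{eq:fail}
\Pr\big(M(\bar\theta,S)\not\succ0\big)\le\epsilon^2+B^2/\sqrt n\le2\epsilon^2 .
\end{equation}
The vector $\theta$ has at most $(m^2+1)(md+1)^{2\ell}$ entries, so the running time is $W^{O(\ell)}$.

\paragraph{Step 4 (Removing the noise).} Condition on $\bar\theta$, the target task and $X$, and let $f=Xw$. Call $X$ \emph{admissible} if the first two blocks of $M$ are positive definite. Then $q>0$, $\Gamma\succ0$ and $\tr\Gamma<T$. In this case put $b=f^\top(I+\Gamma)^{-1}f$. Call $X$ \emph{bad} if it is not admissible, or if $b>23m\epsilon$.

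Suppose that $X$ is admissible and bad. The variable $\xi^\top(I+\Gamma)^{-1}\xi$ has mean at least $m-T$ and variance at most $2m$. So it is at least $m-T-2\sqrt m$ with probability at least $\frac12$. By the symmetry $\xi\mapsto-\xi$, with probability at least $\frac14$ we also have $f^\top(I+\Gamma)^{-1}\xi\ge0$. Since $m\ge\sigma^4/\epsilon^2$, on that event
\[
y^\top(I+\Gamma)^{-1}y>23m\epsilon+\sigma^2(m-T-2\sqrt m)\ge Y ,
\]
and the last block of $M$ is not positive definite. By \eqref{eq:fail}, $X$ is therefore bad with probability at most $8\epsilon^2$.

\paragraph{Step 5 (Meta-testing).} After inserting the test input, the rows of $X$ are still i.i.d. So $\cE=\frac1m\sum_j\E(\hat y_j-f_j)^2$, where $\hat y_j$ is the prediction made at position $j$ of a fresh dataset.

For admissible $X$, the Cholesky decomposition of $I+\Gamma$ gives
\[
y^\top(I+\Gamma)^{-1}y=\sum_j\frac{(y_j-\mu_j)^2}{1+v_j},
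\]
where $v_j\in[0,\Gamma_{jj}]$ depends only on $\Gamma$. Take expectations over $\xi$. The left side is at most $b+\sigma^2m$. On the right, $\xi_j$ is independent of $\mu_j$, and $\sum_j1/(1+v_j)\ge m-T$. Hence
\[
\sum_{j:\,\Gamma_{jj}\le1}\E_\xi(f_j-\mu_j)^2\le2(b+\sigma^2T)=2b+2m\epsilon^2 .
\]
Fewer than $T\le m\epsilon^2$ indices have $\Gamma_{jj}>1$. Moreover, $b\le\|f\|^2$ and $\E f_j^4\le3$. We bound the contributions of bad $X$ and of those indices by the Cauchy--Schwarz inequality, and obtain
\[
\cE\le46\epsilon+2\epsilon^2+2\sqrt{3\cdot8\epsilon^2}+\sqrt{3\epsilon^2}\le60\epsilon .
\]
This completes the proof. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:trade}}
The upper bounds follow from Theorem~\ref{thm:alg} with $\epsilon=1/120$. Take $\ell=\lceil16/\nu\rceil$ in (a) and $\ell=\lceil K^\kappa\rceil$ in (b).

For the lower bounds, let $U$ be an orthonormal basis of the shared subspace of $\cT_s$. Take $P=\cN(0,d^2UU^\top)$ and $Q=\cN(w,UU^\top/d)$. Then $\E_Q\|v-w\|_C^2\le1/d$ and $\KL(Q\|P)\le\frac12(1+3k\log d)$. So $\cT_s$ is $(K,1/d)$-simple with
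\[
K=2k\log d=\Theta(N^{1+\alpha-\gamma}\log N).
\]
For large $N$, we have $\sigma^2\le K$ and $\log d\le K$. Theorem~\ref{thm:hard}(d) and $r\le d$ now prove (b), provided that
\[
\kappa(1+\alpha-\gamma)+\gamma<\alpha\qquad\text{and}\qquad(1-3\kappa-\nu)(1+\alpha-\gamma)<2\gamma-1 .
\]
At $\alpha=1$ and $\gamma=\gamma_0:=(1-2\kappa)/(1-\kappa)\in(\frac23,1)$, the first relation holds with equality and the second holds strictly. Choose $\gamma$ slightly below $\gamma_0$, and then $\alpha$ close enough to $1$. Both relations are then strict, and $\frac{1+\alpha}3\le\gamma<\alpha$. The lower bound in (a) follows from (b) by taking its two parameters small enough. \hfill$\Box$

\end{document}
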